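\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathscr W}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta}
\newcommand{\1}{\mathbf 1}
\newcommand{\NExp}{\mathrm{Exp}^{-}}
\newcommand{\cp}{\stackrel{P_0}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp smoothness thresholds for\\ exponential semiparametric posterior limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the marginal posterior for the endpoint of an unknown density that jumps there and has exponential tails. Apart from a fixed linear term, the log-density is restricted only by a concave modulus of continuity $\omega$. For a Lipschitz class, Kleijn and Knapik state an exponential Bernstein--von~Mises theorem for every nuisance prior of full support. We show that this holds at every true density if and only if $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$, and at some true density if and only if $\omega(t)=o(\sqrt t)$. For H\"older classes it holds everywhere above exponent $1/2$ and nowhere at or below it. If the integral diverges, then at a Baire-generic true density suitable priors of full support produce an exponential limit with any prescribed rate, or arbitrarily slow contraction. It follows that the general theorem of Kleijn and Knapik is false as stated, although the limits in their two applications are correct.
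\end{abstract}

\section{Introduction}

An endpoint at which a density jumps can be estimated at rate $n^{-1}$. In parametric problems of this kind, Bayes estimators are efficient and maximum likelihood estimators in general are not (Ibragimov and Has'minskii (1981) \cite{IH}, Hirano and Porter (2003) \cite{HP}). Kleijn and Knapik (2013) \cite{KK} take up the semiparametric problem, in which $X_1,X_2,\ldots$ are i.i.d.\ with density $\eta_0(x-\tht_0)\1\{x\ge\tht_0\}$ and both $\tht_0$ and $\eta_0$ are unknown. Their subject is the limit
\begin{equation}\label{bvm}
 \sup_A\Bigl|\Pi_n\bigl(n(\tht-\tht_0)\in A\bigm|X_1,\ldots,X_n\bigr)-\NExp_{\Delta_n,\gamma}(A)\Bigr|\cp0 .
\end{equation}
Here $\Delta_n=n(X_{(1)}-\tht_0)$, $\gamma=\eta_0(0)$, and $\NExp_{\Delta,\lambda}$ is the law of $\Delta$ minus an exponential variable of rate $\lambda$. They give a general theorem based on local asymptotic exponentiality (LAE). From it they deduce (\ref{bvm}) for a class of densities with uniformly bounded logarithmic derivative and for \emph{every} nuisance prior of full support; see also Kleijn (2013) \cite{K}.

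Such freedom in the choice of prior is unusual. General Gaussian limit theorems involve contraction rates, Donsker conditions or approximate invariance of the prior (Bickel and Kleijn (2012) \cite{BK}, Castillo and Rousseau (2015) \cite{CR}, Franssen, Nguyen and van der Vaart (2024) \cite{FNV}, Rosa (2026) \cite{R}). Bias caused by the prior is known in regular models (Castillo (2012) \cite{C}) and for functionals of a boundary curve (Rei\ss\ and Schmidt-Hieber (2020) \cite{RS}). We know of no published work on how large the nuisance class may be if (\ref{bvm}) is to hold for all priors. The following example shows that there is a limit, even for exponential data.

\begin{theorem}\label{t:ex}
Let $\tht_0=0$ and $\eta_0(x)=e^{-x}$. Give $\tht$ a standard normal prior and, for $k\ge1$, give prior mass $2^{-k}$ to the density
\[
 \eta_k(x)\propto\exp\bigl(-x+2^{-k/2}\sin(2^kx)\bigr),\qquad x\ge0 .
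\]
Then the marginal posterior contracts at rate $n^{-1}$, but (\ref{bvm}) fails along every subsequence.
\end{theorem}

We locate this limit exactly, for classes defined by a concave modulus of continuity $\omega$ of the log-density. The main threshold is
\begin{equation}\label{young}
 \int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty .
\end{equation}
To see where it comes from, fix a smooth $\eta$. The left derivative of the expected log-likelihood at $\tht_0$ is $-\int\eta_0\,d\log\eta$, which formally equals $\gamma$ when $\eta=\eta_0$. For consistency of $\eta$ to force the right slope, this Stieltjes integral should be continuous in $\eta$, and (\ref{young}) is the classical condition of Young (1938) \cite{Y} for such integrals. When it fails, a prior can change the slope through perturbations that are uniformly small.

Sufficiency is harder, because the random part of the likelihood must be controlled under an arbitrary prior. The modulus bounds the log-likelihood ratio for a shift of order $n^{-1}$ only by $O(n\omega(1/n))$, which diverges outside the Lipschitz case. We estimate the posterior second moment of this ratio directly, by leaving out two observations. The result is a double Stieltjes integral, governed again by (\ref{young}). No contraction rate is assumed for either parameter.

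Section~\ref{s:model} defines the models and states the classification. Section~\ref{s:gen} gives the more detailed theorems behind it and their consequence for the general theorem of \cite{KK}. Section~\ref{s:pos} proves the positive result, and Section~\ref{s:proofs} contains the counterexamples and the remaining proofs.

\subsection*{Notation and conventions}
We write $P_0$ for the true distribution, $\EE$ for expectation over the sample, $\PP_n$ for the empirical measure and $\langle\cdot\rangle$ for posterior expectation. The prior is a product $\Pi_\Theta\times\Pi_H$. Throughout, $\Pi_\Theta$ is fixed and \emph{thick} at $\tht_0$: it has a Lebesgue density $\pi_\Theta$ that is continuous and positive at that point. A function $v$ \emph{has modulus} $\omega$ if $|v(x)-v(y)|\le\omega(|x-y|)$. The symbol $\lesssim$ denotes inequality up to a constant. In proofs for the shift model we take $\tht_0=0$.

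\section{Rough densities and estimation of support boundary points}\label{s:model}

\subsection{Semiparametric shifts}

Let $\omega\not\equiv0$ be continuous, concave and non-decreasing on $[0,\infty)$, with $\omega(0)=0$. Fix $\alpha>\lim_{t\to\infty}\omega(t)/t$. Let $\W$ be the set of functions $w$ on $[0,\infty)$ that have modulus $\omega$ and satisfy $w(0)=0$. The nuisance space $H_\omega$ consists of the densities
\[
 \eta_w(x)=\frac{e^{-\alpha x+w(x)}}{\int_0^\infty e^{-\alpha y+w(y)}\,dy},\qquad x\ge0,\quad w\in\W,
\]
and $P_{\tht,\eta}$ has density $p_{\tht,\eta}(x)=\eta(x-\tht)\1\{x\ge\tht\}$. The shift model of \cite{KK} is contained in the case $\omega(t)=St$.

The set $\W$ is compact under locally uniform convergence. The map $w\mapsto\eta_w$ is injective and Hellinger continuous, so we identify $\W$ and $H_\omega$ as topological spaces and write $\eta_0=\eta_{w_0}$. The function $\ell_w=\log\eta_w$ has modulus $\varpi(t)=\alpha t+\omega(t)$. We extend it by $\ell_w(x)=\ell_w(0)$ for $x<0$, which preserves the modulus. For some $\kappa>0$, uniformly in $w$,
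\begin{equation}\label{env}
 e^{-\varpi(x)}\lesssim\eta_w(x)\lesssim e^{-\kappa x},\qquad x\ge0 .
\end{equation}
Let $\W^\infty$ consist of the infinitely differentiable $w\in\W$ whose derivatives of every order $\ge1$ are bounded; we call the corresponding densities \emph{smooth}. Both $\W$ and $\W^\infty$ are convex, symmetric and invariant under the shifts $\tau_uw=w(u+\cdot)-w(u)$, $u\ge0$. Averaging shifts against a smooth kernel shows that $\W^\infty$ is dense in $\W$.

\begin{definition}
A density $\eta_0\in H_\omega$ is \emph{prior-robust} if (\ref{bvm}) holds under $P_{\tht_0,\eta_0}$ for every prior $\Pi_H$ with support $H_\omega$.
\end{definition}

\begin{theorem}\label{t:main}
Exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] Condition (\ref{young}) holds. Then every $\eta_0\in H_\omega$ is prior-robust.
\item[(ii)] Condition (\ref{young}) fails and $\omega(t)=o(\sqrt t)$ as $t\downarrow0$. Then the prior-robust densities form a dense but meagre set, which contains every $\eta_w$ with $w$ Lipschitz.
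\item[(iii)] $\limsup_{t\downarrow0}\omega(t)/\sqrt t>0$. Then no $\eta_0\in H_\omega$ is prior-robust.
\end{itemize}
\end{theorem}

Since $\int_t^{2t}\omega(r)^2r^{-2}dr\ge\omega(t)^2/(2t)$, condition (\ref{young}) implies
\begin{equation}\label{dyadic}
 \varpi(t)=o(\sqrt t)\quad\text{and}\quad\sum_{j\ge0}2^j\varpi(2^{-j})^2<\infty .
\end{equation}
The three cases are therefore exclusive, and their conclusions follow from Theorems~\ref{t:pos}--\ref{t:all} below. The H\"older modulus $St^\beta$ falls under (i) if $\beta>1/2$ and under (iii) otherwise. A modulus equal to $\sqrt t\,(\log(1/t))^{-a}$ near zero falls under (i) if $a>1/2$ and under (ii) if $0<a\le1/2$.

\subsection{Semiparametric scaling}

The positive results carry over to densities $\tht^{-1}\eta(x/\tht)$ on $[0,\tht]$. In contrast to \cite[Theorem~2.3]{KK}, $\eta$ need be neither monotone nor differentiable.

\begin{theorem}\label{t:scale}
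Let $\Pi_H$ be a prior on the densities on $[0,1]$ whose logarithm has modulus $\omega$, with $\eta_0$ in its Hellinger support. Assume either (\ref{young}), or that $\omega(t)=o(\sqrt t)$ and $\log\eta_0$ is Lipschitz. Then the posterior of $n(\tht-X_{(n)})$ converges in total variation, in probability, to the exponential distribution with rate $\eta_0(1)/\tht_0$.
\end{theorem}

The proof is in Subsection~\ref{s:scale}.

\section{General results}\label{s:gen}

We return to the shift model. The positive theorem needs only the true density to lie in the support of the prior.

\begin{theorem}[Exponential limit for arbitrary priors]\label{t:pos}
Let $\Pi_H$ be a prior on $H_\omega$ whose support contains $\eta_0$. Assume that
\begin{itemize}
\item[(a)] condition (\ref{young}) holds, or
\item[(b)] $\omega(t)=o(\sqrt t)$ and $w_0$ is Lipschitz.
\end{itemize}
Then (\ref{bvm}) holds.
\end{theorem}

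\begin{theorem}[Prescribed limits and slow contraction]\label{t:neg}
Suppose that (\ref{young}) fails. There is a dense $G_\delta$-set $B\subset H_\omega$ such that the following holds for every $\eta_0\in B$.
\begin{itemize}
\item[(i)] For every $\lambda>0$ there is a nuisance prior for which (\ref{bvm}) holds with $\lambda$ in place of $\gamma$.
\item[(ii)] For every sequence $\ep_n\downarrow0$ there is a nuisance prior for which
\[
 \Pi_n\bigl(|\tht-\tht_0|\le\ep_n\bigm|X_1,\ldots,X_n\bigr)\cp0 .
\]
\end{itemize}
These priors do not depend on $n$, have support $H_\omega$, and are carried by countably many smooth densities.
\end{theorem}

By Lemma~\ref{l:cons}, the posterior in both parts is consistent for $\tht$, for $\eta$ and for the jump $\eta(0)$. Yet in part (i) the credible interval of level $1-a$ with right endpoint $X_{(1)}$ has limiting coverage $1-a^{\gamma/\lambda}$, which can be any number in $(0,1)$.

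\begin{theorem}[Failure at every density]\label{t:all}
Suppose that $\limsup_{t\downarrow0}\omega(t)/\sqrt t>0$. For every $\eta_0\in H_\omega$ there is a prior with support $H_\omega$, carried by countably many smooth densities, for which (\ref{bvm}) fails.
\end{theorem}

\begin{corollary}\label{c:false}
Theorem~3.1 and Corollary~3.1 of \cite{KK} are false as stated. Their hypotheses hold for the priors of Theorem~\ref{t:neg}(i), for every $\lambda>0$, whenever (\ref{young}) fails and $\omega(t)=o(\sqrt t)$. The hypotheses of their Theorem~3.1 also hold in Theorem~\ref{t:ex}, with $H=\{\eta_0,\eta_1,\ldots\}$ and nuisance rate $\rho_n=(n^{-1}\log n)^{1/2}$.
\end{corollary}

The gap is in the proof of \cite[Theorem~4.2]{KK}. There the values of $\eta$ with a large LAE remainder are removed from the integrated likelihood at an additive cost $o_{P_0}(1)$. This cost is later treated as a relative error, although the integrated likelihood may itself tend to zero. Theorems~\ref{t:pos} and~\ref{t:scale} supply proofs of the limits in \cite[Theorems~2.2 and~2.3]{KK}.

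The priors in Theorems~\ref{t:neg} and~\ref{t:all} depend on the true distribution. These theorems do not exclude (\ref{bvm}) for particular priors on rougher classes. In case (ii) of Theorem~\ref{t:main} we do not decide prior-robustness for every individual density.

\section{Posterior exponentiality under arbitrary priors}\label{s:pos}

We first reduce Theorem~\ref{t:pos} to a statement about one fixed shift of $\tht$. We then express the relevant second moment as a double integral, and estimate it under (a) and under (b).

\subsection{Consistency and lack of memory}

\begin{lemma}\label{l:cons}
For any $\omega$, if $w_0$ lies in the support of $\Pi_H$, then the posterior of $(\tht,w)$ converges weakly to the point mass at $(0,w_0)$, almost surely.
\end{lemma}
\begin{proof}
For $u\ge0$, the Kullback--Leibler divergence from $P_0$ to $P_{-u,\eta_w}$ is $P_0(\ell_{w_0}(X)-\ell_w(X+u))$. By (\ref{env}) it is continuous in $(u,w)$, so $P_0$ is in the Kullback--Leibler support of the prior. By the theorem of Schwartz (1965) \cite{S}, the posterior mass of every weak neighbourhood of $P_0$ tends to one almost surely. Finally, if $P_{\tht_k,\eta_{w_k}}\to P_0$ weakly, then $(\tht_k)$ is bounded by (\ref{env}), and compactness and identifiability give $(\tht_k,w_k)\to(0,w_0)$.
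\end{proof}

Put $U=n(X_{(1)}-\tht)$. Assertion (\ref{bvm}) says that the posterior of $U$ approaches the exponential distribution with rate $\gamma$. For $s\ne0$ and $t=s/n$, let
\begin{equation}\label{G}
 G_w(x)=\ell_w(x+t)-\ell_w(x)+\gamma t .
\end{equation}
The next lemma uses shifts in both directions. As in the Laplace transform arguments of \cite{CR,FNV}, this makes a separate proof of tightness unnecessary.

\begin{lemma}\label{l:mem}
Suppose that $w_0$ lies in the support of $\Pi_H$ and that, for every $s\ne0$,
\begin{equation}\label{goal}
 \EE\Bigl\langle\Bigl(\sum_{i=1}^nG_w(X_i-\tht)\Bigr)^2\Bigr\rangle\to0 .
\end{equation}
Then (\ref{bvm}) holds.
\end{lemma}
\begin{proof}
Let $\xi_n$ be the posterior density of $U$. If $v\ge0$ and $v+s\ge0$, moving from $(v,w)$ to $(v+s,w)$ multiplies the joint posterior density, where it is positive, by
\[
 e^{-\gamma s}\exp\Bigl(\sum_iG_w(X_i-\tht)\Bigr)\frac{\pi_\Theta(\tht-t)}{\pi_\Theta(\tht)} .
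\]
By (\ref{goal}) and Lemma~\ref{l:cons}, this factor tends to $e^{-\gamma s}$ in probability under $\EE\langle\cdot\rangle$. Hence
\[
 \EE\int_{\max(0,-s)}^\infty\bigl(e^{-\gamma s}\xi_n(v)-\xi_n(v+s)\bigr)_+\,dv\to0 .
\]
Applying this to $s$ and $-s$ gives $\EE\delta_n(s)\to0$ for every $s>0$, where
\[
 \delta_n(s)=\int_0^\infty\bigl|\xi_n(v+s)-e^{-\gamma s}\xi_n(v)\bigr|\,dv\le2 .
\]
Compare both $e^{-\gamma s}\xi_n(v)$ and $e^{-\gamma v}\xi_n(s)$ with $\xi_n(v+s)$, and integrate over $[0,T]^2$. This yields
\[
 \int_0^T\Bigl|(1-e^{-\gamma T})\xi_n(v)-\gamma e^{-\gamma v}\int_0^T\xi_n\Bigr|\,dv\le2\gamma\int_0^T\delta_n(s)\,ds .
\]
Also $|\int_0^T\xi_n-(1-e^{-\gamma T})|\le\delta_n(T)$. So $\EE\int_0^T|\xi_n(v)-\gamma e^{-\gamma v}|\,dv\to0$ for every $T$. This suffices, because both functions are probability densities.
\end{proof}

\subsection{Leaving out two observations}

Let $m=\min_{i\ge3}X_i$, and let $\mu$ be the posterior of $z=(u,w)=(m-\tht,w)$ given $X_3,\ldots,X_n$. Then $m\to0$ and, by Lemma~\ref{l:cons}, $\mu\to\delta_{z_0}$ weakly, in probability, where $z_0=(0,w_0)$. Write
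\[
 \ell_z(x)=\ell_w(u+x),\qquad q_z=e^{\ell_z},\qquad f(x)=\eta_0(m+x),
\]
and define, for $x,y\ge0$ and a uniformly bounded family $g=(g_z)$,
\[
 K_z(x,y)=\frac{q_z(x)q_z(y)f(x)f(y)}{\int q_{z'}(x)q_{z'}(y)\,d\mu(z')},\qquad
 I_n(g)=\frac1{t^2}\iiint g_z(x)g_z(y)K_z(x,y)\,dx\,dy\,d\mu(z).
\]
The next step is an instance of the cavity method (see Talagrand (2011) \cite{T}).

\begin{lemma}\label{l:cav}
Let $G_w(x)$ be any jointly continuous functions, depending on $n$, with $\sup_{w,x}|G_w(x)|=o(n^{-1/2})$. Put $g_z(x)=G_w(u+x)$. If $\limsup_n\EE I_n(g)\le0$, then (\ref{goal}) holds.
\end{lemma}
\begin{proof}
Remove from the sum the term of the smallest observation, which is $o(1)$, and expand the square. The diagonal terms contribute $o(1)$. By symmetry the others contribute
\[
 n(n-1)\,\EE\,\1\{X_1,X_2>m\}\bigl\langle G_w(X_1-\tht)G_w(X_2-\tht)\bigr\rangle .
\]
When $X_1=m+x$ and $X_2=m+y$, the full posterior is proportional to $q_z(x)q_z(y)\,d\mu(z)$. Integrating over $x$ and $y$ shows that the display equals $(1-n^{-1})s^2\,\EE I_n(g)$.
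\end{proof}

We estimate $I_n$ in the Haar basis, a familiar approach to Young integrals (see, for example, \cite{GIP}). Let $\chi$ run through the indicators of the intervals $[k,k+1)$, $k=0,1,\ldots$, and the functions equal to $1$ on the left half and $-1$ on the right half of a dyadic subinterval of such an interval. Write $|\chi|$ for the length of the support. Put
\[
 b_\chi(g_z)=\frac1t\int g_z\chi,\qquad
 a_{\chi\chi'}(F)=\frac1{|\chi||\chi'|}\iint F(x,y)\chi(x)\chi'(y)\,dx\,dy .
\]
On a unit square $Q=[k,k+1]\times[l,l+1]$, Parseval's identity reads
\begin{equation}\label{pars}
 \frac1{t^2}\iint_Qg_z(x)g_z(y)F(x,y)\,dx\,dy=\sum_{\chi,\chi'}a_{\chi\chi'}(F)\,b_\chi(g_z)\,b_{\chi'}(g_z),
\end{equation}
where the sum is over the pairs supported in $Q$.

Let $\|F\|_Q$ be the least $c$ such that, on $Q$, $|F|\le c$, $F$ has modulus $c\varpi$ in each variable separately, and
\[
 |F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le c\,\varpi(|x-x'|)\,\varpi(|y-y'|).
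\]
The product and quotient rules for differences show that $\|F_1F_2\|_Q\le4\|F_1\|_Q\|F_2\|_Q$, and that $\|1/F\|_Q$ is bounded by a polynomial in $\|F\|_Q$ and $\sup_Q|1/F|$. Pairing the two halves of each support gives
\begin{equation}\label{coef}
 |a_{\chi\chi'}(F)|\lesssim\|F\|_Q\,\varpi(|\chi|)\,\varpi(|\chi'|).
\end{equation}

\begin{lemma}\label{l:K}
Uniformly in $z$, $m$, $\mu$ and $Q$, we have $\|K_z\|_Q\lesssim K_z(k,l)$. Hence $\int\|K_z\|_Q\,d\mu(z)\lesssim e^{-\kappa(k+l)}$.
\end{lemma}
\begin{proof}
The functions $q_z(x)/q_z(k)$, $q_z(y)/q_z(l)$, $f(x)/f(k)$ and $f(y)/f(l)$ have uniformly bounded norms and are at least $e^{-\varpi(1)}$ on $Q$. The ratio $K_z/K_z(k,l)$ is their product divided by an average of products of the first two. The average is with respect to the probability measure proportional to $q_z(k)q_z(l)\,d\mu(z)$, so it too has bounded norm and is bounded below. This proves the first assertion. The second follows from $\int K_z(k,l)\,d\mu=f(k)f(l)$ and (\ref{env}).
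\end{proof}

\subsection{The limit under Young's condition}

\begin{proof}[Proof of Theorem~\ref{t:pos} under (a)]
Take $G_w$ as in (\ref{G}); it is uniformly $o(n^{-1/2})$ by (\ref{dyadic}). By Lemmas~\ref{l:mem} and~\ref{l:cav}, it is enough to show that $I_n(g)$ is uniformly bounded, and tends to zero along deterministic sequences with $t\to0$, $m\to0$ and $\mu\to\delta_{z_0}$.

The function $g_z/t$ is the derivative of
\[
 V_z(x)=\frac1t\int_x^{x+t}\ell_z(y)\,dy+\gamma x,
\]
which has modulus $(1+\gamma/\alpha)\varpi$. Thus $b_\chi(g_z)$, a signed sum of at most two increments of $V_z$, satisfies $|b_\chi(g_z)|\lesssim\varpi(|\chi|)$. By (\ref{pars}),
\[
 I_n(g)=\sum_{\chi,\chi'}\int a_{\chi\chi'}(K_z)\,b_\chi(g_z)\,b_{\chi'}(g_z)\,d\mu(z).
\]
By (\ref{coef}) and Lemma~\ref{l:K}, a term supported in $Q$ is at most a constant times $e^{-\kappa(k+l)}\varpi(|\chi|)^2\varpi(|\chi'|)^2$ in absolute value. These bounds are summable by (\ref{dyadic}). So $I_n(g)$ is bounded, and we may take the limit term by term.

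As $t\to0$ and $z\to z_0$, we have $V_z(x)\to\ell_{w_0}(x)+\gamma x$, so $b_\chi(g_z)$ has a limit $b_\chi^0$. Since $z\mapsto q_z(x)$ is bounded and continuous, the denominator of $K_z$ tends to $\eta_0(x)\eta_0(y)$. On a fixed square, $K_z$ is therefore eventually bounded uniformly in $z$, and it tends to $\eta_0(x)\eta_0(y)$ if also $z\to z_0$. It follows that
\[
 I_n(g)\to\Bigl(\sum_\chi a_\chi b_\chi^0\Bigr)^2,\qquad a_\chi=\frac1{|\chi|}\int\eta_0\chi .
\]
The same dominated convergence argument in one variable gives $\sum_\chi a_\chi b^0_\chi=\lim_{t\downarrow0}t^{-1}\int g_{z_0}\eta_0$. Using $\delta=e^\delta-1+O(\delta^2)$ for the increment of $\ell_{w_0}$, we find
\[
 \int g_{z_0}\eta_0=\int_0^\infty\bigl(\eta_0(x+t)-\eta_0(x)\bigr)\,dx+\gamma t+O(\varpi(t)^2)
 =\gamma t-\int_0^t\eta_0+o(t)=o(t).
\]
So the limit of $I_n(g)$ is zero.
\end{proof}

\subsection{The limit at a Lipschitz true density}

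Assume (b). The series above may now have absolute sum as large as $\log^2n$. We compensate by showing that the posterior spread of the density is polynomially small under any prior, even if its distance to $\eta_0$ decreases slowly.

By Lemma~\ref{l:cons} we may condition $\Pi_\Theta$ on $[-1,\infty)$. Put $R=\lceil3\kappa^{-1}\log\log n\rceil$, and let $L_n$ denote a power of $\log n$ that may change from one occurrence to the next. On $\{m\le1\}$ we have $u\le2$, so $q_z$ and $f$ lie between $1/L_n$ and a constant on $[0,R]$. Let $\nu$ be the probability measure proportional to $q_z(0)^2\,d\mu(z)$, and put
\[
 r_z(x)=\ell_z(x)-\ell_z(0)-\int\bigl(\ell_{z'}(x)-\ell_{z'}(0)\bigr)\,d\nu(z'),\qquad
 d_z=\sup_{[0,R]}|r_z|,\qquad \bar d=\int d_z\,d\nu .
\]
Then $r_z$ has modulus $2\varpi$, $r_z(0)=0$, $\int r_z\,d\nu=0$ and $e^{d_z}\le L_n$.

\begin{lemma}\label{l:var}
$\EE\,\bar d\,\1\{m\le1\}\le L_nn^{-1/24}$.
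\end{lemma}
\begin{proof}
We use a version of the identity between generalisation error and symmetrised Kullback--Leibler information of Aminian et al.\ (2021) \cite{A}. Consider the sample $X_2,\ldots,X_n$, with minimum $m'$. Let $T$ be the posterior mean, given this sample, of
\[
 \sum_{i\ge2:\,X_i>m'}\bigl(\ell_w(X_i-\tht)-P_0[\ell_w(X-\tht)\mid X>m']\bigr).
\]
Given $m'$, the $n-2$ positive differences $X_i-m'$ are i.i.d.\ with density $\eta_{\tau_{m'}w_0}$. Let $F$ be its distribution function, and $D$ the $L^1$-Wasserstein distance from $F$ to their empirical distribution. Concavity of $\varpi$ gives $|T|\le n\varpi(D)$. By (\ref{env}), $\EE[D\mid m']\le(n-2)^{-1/2}\int_0^\infty\sqrt{1-F}\lesssim n^{-1/2}$. Hence $\EE T\lesssim n^{3/4}$.

Let $\mu_x$ be the probability measure proportional to $q_z(x)\,d\mu(z)$. Leaving out $X_2$ as in Lemma~\ref{l:cav}, and symmetrising in $x$ and $y$, gives
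\[
 \EE T=\frac{n-1}2\,\EE\,\frac{\iint f(x)f(y)J(x,y)\,dx\,dy}{\int f},\qquad
 J(x,y)=\int\bigl(\ell_z(x)-\ell_z(y)\bigr)\,d(\mu_x-\mu_y)(z).
\]
Here $J(x,y)$ is the integral over $a\in[0,1]$ of the variance of $\ell_z(x)-\ell_z(y)$ under the probability measure proportional to $q_z(x)^aq_z(y)^{1-a}\,d\mu$. In particular $J\ge0$. If $x,y\le R$ and $m\le1$, each of these measures is at least $\nu/L_n$. Since $\int f\le1$, we obtain
\[
 \EE\,\1\{m\le1\}\int\!\iint_{[0,R]^2}\bigl(r_z(x)-r_z(y)\bigr)^2\,dx\,dy\,d\nu(z)\le L_nn^{-1/4}.
\]
On $[0,R]$ the function $r_z$ is $1/2$-H\"older with constant $L_n$. So there are two intervals of length $d_z^2/L_n$, adjacent to $0$ and to a maximiser of $|r_z|$, between which $r_z$ differs by at least $d_z/2$. The inner double integral is thus at least $d_z^6/L_n$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pos} under (b)]
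Split (\ref{G}) into the parts corresponding to
\[
 g_z^+(x)=\tfrac12\bigl(\ell_z(x+t)+\ell_z(x-t)\bigr)-\ell_z(x),\qquad
 g_z^-(x)=\tfrac12\bigl(\ell_z(x+t)-\ell_z(x-t)\bigr)+\gamma t .
\]
We verify the condition of Lemma~\ref{l:cav} for each. They are even and odd in $t$, so we take $t>0$.

\emph{Step 1: coefficient bounds.} Let $\sigma^\pm$ be the supremum over $z$ and $k$ of $\sum\varpi(|\chi|)|b_\chi(g^\pm_z)|$, summed over the $\chi$ supported in $[k,k+1]$. For $|\chi|\le t$ we have $|b_\chi(g_z^\pm)|\lesssim|\chi|\varpi(|\chi|)/t$. These terms contribute at most a constant times $t^{-1}\sum_{2^{-j}\le t}\varpi(2^{-j})^2=o(1)$. For $|\chi|>t$ we have $|b_\chi(g_z^-)|\lesssim\varpi(|\chi|)$ as before. Also $|b_\chi(g_z^+)|\lesssim\varpi(t)$, since $g_z^+/t$ has the primitive $(2t)^{-1}(\int_x^{x+t}\ell_z-\int_{x-t}^x\ell_z)$. Therefore
\[
 \sigma^+\lesssim\varpi(t)t^{-1/2}+o(1)\to0,\qquad\sigma^-\lesssim\log n .
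\]
By (\ref{coef}), expression (\ref{pars}) for $g^\pm$ is $O((\sigma^\pm)^2\|F\|_Q)$. Lemma~\ref{l:K} now shows that $I_n(g^+)\to0$ uniformly and that $|I_n(g^-)|\lesssim\log^2n$. It also shows that the squares outside $[0,R]^2$ contribute $O(e^{-\kappa R}\log^2n)=o(1)$ to $I_n(g^-)$. The event $\{m>1\}$ has exponentially small probability, so we assume $m\le1$.

\emph{Step 2: linearisation.} Define $e_z$ by $1+e_z=e^{r_z}/\int e^{r_{z'}}d\nu(z')$. Put $E_z(x,y)=(1+e_z(x))(1+e_z(y))$ and $\Gamma(x,y)=\int e_z(x)e_z(y)\,d\nu$. Then
\[
 K_z(x,y)\,d\mu(z)=f(x)f(y)\frac{E_z}{1+\Gamma}(x,y)\,d\nu(z),\qquad
 \frac{E_z}{1+\Gamma}=E_z-\Gamma-\Gamma\Bigl(\frac{E_z}{1+\Gamma}-1\Bigr).
\]
Work on a unit square in $[0,R]^2$, where $1+\Gamma\ge1/L_n$. As a function of either variable, $e^{r_z}-1-r_z$ has norm at most $L_nd_z$. Since $\int r_z\,d\nu=0$, the norm of $e_z-r_z$ is at most $L_n(d_z+\bar d)$.

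Consequently $\Gamma$ is bounded by $L_n\bar d$, has modulus $L_n\bar d\,\varpi$ in each variable separately, and has norm at most $L_n$. The factor $E_z/(1+\Gamma)-1$ is bounded by $L_n(d_z+\bar d)$ and has norm at most $L_n$. By the product rule, the product of these two functions has norm at most $L_n(d_z+\bar d)$. Up to an error of that order in norm, $E_z/(1+\Gamma)$ therefore equals
\[
 (1+r_z(x))(1+r_z(y))-\int r_{z'}(x)r_{z'}(y)\,d\nu(z').
\]
Put $A_z=t^{-1}\int_0^Rg_z^-f$ and $B_{zz'}=t^{-1}\int_0^Rg_z^-r_{z'}f$. Both are bounded by $L_n$, by Step 1 and the Haar expansion in one variable. We have shown that
\begin{equation}\label{lin}
 I_n(g^-)=\int(A_z+B_{zz})^2\,d\nu(z)-\iint B_{z'z}^2\,d\nu(z')\,d\nu(z)+O(L_n\bar d)+o(1).
\end{equation}

\emph{Step 3: cancellation.} Let $\bar A=\int A_z\,d\nu$ and $\bar B_z=\int B_{z'z}\,d\nu(z')$. The difference between $g_z^-/t$ and its $\nu$-mean is $Dr_z=(r_z(\cdot+t)-r_z(\cdot-t))/(2t)$. The functions $Dr_z$ and $r_zDr_z$ have the primitives
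\[
 \frac1{2t}\int_{x-t}^{x+t}r_z(y)\,dy\qquad\text{and}\qquad\frac1{2t}\int_{x-t}^xr_z(y)r_z(y+t)\,dy,
\]
both bounded by $L_n(d_z+\varpi(t))$ on $[0,R]$. Because $w_0$ is Lipschitz, $|f'(x)|\lesssim e^{-\kappa x}$ almost everywhere. Integration by parts gives
\[
 A_z+B_{zz}=\bar A+\bar B_z+O\bigl(L_n(d_z+\varpi(t))\bigr).
\]
Now $\int\bar B_z\,d\nu=0$, and $\iint B_{z'z}^2\,d\nu\,d\nu\ge\int\bar B_z^2\,d\nu$ by Jensen's inequality. So (\ref{lin}) yields
\[
 I_n(g^-)\le\bar A^2+L_n(\bar d+\varpi(t))+o(1),
\]
with a deterministic $o(1)$. By Lemma~\ref{l:var}, it remains to show that $\EE\bar A^2\to0$.

Let $V^-_z(x)=t^{-1}\int_0^xg_z^-$. Then $|V^-_z|\lesssim\varpi$, so $A_z=V^-_z(R)f(R)-\int_0^RV^-_zf'$ is uniformly bounded. As $n\to\infty$, $m\to0$ and $z\to z_0$, the function $V_z^-$ converges locally uniformly to $V(x)=\ell_{w_0}(x)-\ell_{w_0}(0)+\gamma x$. Hence
\[
 A_z\to-\int V\eta_0'=\int V'\eta_0=\int\eta_0'+\gamma=0 .
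\]
Since $\nu$, like $\mu$, tends to $\delta_{z_0}$ in probability, $\EE\bar A^2\to0$.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Smooth atoms and their mixtures}

For $w\in\W^\infty$ and $u\ge0$, put
\[
 \Phi_w(u)=P_0\bigl(w(X+u)-w(X)\bigr),\qquad M_w(u)=P_0\ell_w(X+u)=M_w(0)-\alpha u+\Phi_w(u).
\]
The function $\Phi_w$ is linear in $w$ and satisfies $|\Phi_w|\le\omega$. So $M_w$ attains its maximum $M_w^*$. Let $M_0=P_0\ell_{w_0}$. Positivity of the Kullback--Leibler divergence gives $M^*_w<M_0$ for $w\ne w_0$.

\begin{lemma}\label{l:atom}
Let $w,\tilde w\in\W^\infty$.
\begin{itemize}
\item[(i)] If $M^*_{\tilde w}<M_w(0)$, then the ratio of the likelihoods of $\tilde w$ and $w$, each integrated over $\Pi_\Theta$, tends to zero exponentially fast, almost surely.
\item[(ii)] Suppose that $M_w'(0)=-\lambda$ and $M_w(u)\le M_w(0)-cu$ for all $u\ge0$ and some $c>0$. Then, for $\Pi_H=\delta_w$, (\ref{bvm}) holds with $\lambda$ in place of $\gamma$.
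\item[(iii)] If $M_w'(0)>0$ then, for $\Pi_H=\delta_w$, some neighbourhood of $\tht_0$ has posterior mass tending to zero.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\hat M_n(u)=\PP_n\ell_w(X-X_{(1)}+u)$. The empirical distribution of the $X_i-X_{(1)}$ converges to $P_0$ in $L^1$-Wasserstein distance, and $\ell_w$ and $\ell_w'$ are Lipschitz on $[0,\infty)$. Hence, almost surely,
\begin{equation}\label{ulln}
 \sup_{u\ge0}\bigl(|\hat M_n-M_w|+|\hat M_n'-M_w'|\bigr)(u)\to0 .
\end{equation}
So the limit points of $n^{-1}$ times the log integrated likelihood of $w$ lie in $[M_w(0),M_w^*]$, which gives (i). For (iii), take $\ep$ small and compare the posterior masses of $X_{(1)}-\tht\in[0,\ep]$ and $X_{(1)}-\tht\in[2\ep,3\ep]$; by (\ref{ulln}) their ratio tends to zero.

For (ii), the posterior density of $U$ is proportional to
\[
 \pi_\Theta(X_{(1)}-v/n)\exp\bigl(n\hat M_n(v/n)-n\hat M_n(0)\bigr)\to\pi_\Theta(0)e^{-\lambda v}.
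\]
By (\ref{ulln}) the exponent is eventually at most $-cv/2$ for all $v$. For small $\ep$, this gives domination on $[0,\ep n]$, and the rest has integral at most $ne^{-c\ep n/2}$. The convergence therefore holds in $L^1$.
\end{proof}

Our priors have the form $\Pi_H\propto\sum_kc_k\Pi_k$, with summable $c_k>0$ and $c_1=1$. Let $Z_{n,k}$ be the likelihood ratio relative to $P_0^n$, integrated over $\Pi_\Theta\times\Pi_k$. The posterior is the mixture of the posteriors under the $\Pi_k$, with weights proportional to $c_kZ_{n,k}$. Since $\EE Z_{n,k}\le1$, the expected total weight of the components $k>K$ is at most
\begin{equation}\label{tail}
 P_0^n(Z_{n,1}<\delta)+\delta^{-1}\sum_{k>K}c_k\qquad\text{for every }\delta>0 .
\end{equation}
Moreover $Z_{n,1}>0$ almost surely. For finitely many given $n$, this weight can thus be made arbitrarily small by restricting $\sum_{k>K}c_k$, whatever the later components are.

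\subsection{Proof of Theorem~\ref{t:neg}}

Define
\[
 B=\Bigl\{\eta\in H_\omega:\ \sup_{\phi\in\W^\infty}\int_0^\infty\phi'\eta=\infty\Bigr\}.
\]

\begin{lemma}\label{l:B}
If (\ref{young}) fails, then $B$ is a dense $G_\delta$-set.
\end{lemma}
\begin{proof}
Each map $\eta\mapsto\int\phi'\eta$ is continuous, so $B$ is a $G_\delta$-set. For density we use a discretisation of $\omega$ that goes back to Oskolkov (1977) \cite{O}. Since (\ref{young}) fails, $\omega(t)/t\uparrow\infty$ as $t\downarrow0$. Let $t_0=1$, and let $t_{k+1}$ be the largest $t$ such that
\[
 \omega(t)\le\tfrac12\omega(t_k)\qquad\text{and}\qquad\omega(t)/t\ge2\omega(t_k)/t_k .
\]
Then $t_{k+1}\le t_k/4$, and summing two geometric series gives
\begin{equation}\label{osk}
 \sum_k\omega(t_k)\min(1,r/t_k)\le4\omega(r),\qquad r>0 .
\end{equation}
One of the two defining inequalities is an equality at $t_{k+1}$. Accordingly, the integral of $\omega(t)^2/t^2$ over $[t_{k+1},t_k]$ is at most $4\omega(t_{k+1})^2/t_{k+1}$ or at most $4\omega(t_k)^2/t_k$. Hence $\sum_k\omega(t_k)^2/t_k=\infty$.

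With the distinct integers $N_k=\lceil1/t_k\rceil$, put
\[
 A(x)=\1_{[0,1]}(x)\sum_k\omega(t_k)\sin(2\pi N_kx),\qquad
 \phi_K(x)=\sum_{k\le K}\omega(t_k)\bigl(1-\cos(2\pi N_kx)\bigr).
\]
These functions are uniformly bounded and, by (\ref{osk}), have modulus $16\pi\omega$. Take $w\in(1-\ep)\W^\infty$. On $[0,1]$, $\eta_w$ is Lipschitz and bounded below, so $\log(1+\delta A/\eta_w)\in\ep\W$ for small $\delta>0$. As $\int A=0$, it follows that $\eta_w+\delta A\in H_\omega$. Furthermore,
\[
 \int\phi_K'(\eta_w+\delta A)=-\int\phi_K\eta_w'+\pi\delta\sum_{k\le K}N_k\omega(t_k)^2\to\infty .
\]
So $\eta_w+\delta A\in B$, and these densities are dense in $H_\omega$.
\end{proof}

From now on let $\eta_0\in B$. We need perturbations that change the slope of $M_w$ at zero without creating a maximum elsewhere.

\begin{lemma}\label{l:phi}
For every $\delta>0$ there is a $\phi\in\delta\W^\infty$ with $\Phi_\phi'(0)=1$ and $\Phi_\phi(u)\ge-\delta u$ for all $u\ge0$.
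\end{lemma}
\begin{proof}
There are $\psi\in\W^\infty$ for which the finite number $L=\sup_u|\Phi_\psi'(u)|$ is arbitrarily large. Choose $u$ with $|\Phi_\psi'(u)|\ge L/2$ and consider $\tau_u\psi/\Phi_\psi'(u)$. This shows that, for every $\ep>0$, some $\phi\in\ep\W^\infty$ has $\Phi'_\phi(0)=1$ and $|\Phi'_\phi|\le2$.

Let $u_0=1$. Given $u_{i-1}$, choose such a function $\phi_i$ with $\ep\le\delta$ and $\ep\,\omega(u_{i-1})/u_{i-1}\le\delta/2$. Then choose $u_i\in(0,u_{i-1})$ with $\Phi_{\phi_i}\ge0$ on $[0,u_i]$. We have $\Phi_{\phi_i}(u)\ge-2u$ on $(u_i,u_{i-1})$ and $\Phi_{\phi_i}(u)\ge-\delta u/2$ elsewhere. These intervals are disjoint, so the average of $\phi_1,\ldots,\phi_K$ has the required properties once $K\ge4/\delta$.
\end{proof}

\begin{lemma}\label{l:good}
Let $b<M_0$ and $\lambda>0$. Among the $w\in\W^\infty$ with $M_w(0)>b$, there is one that satisfies the hypothesis of Lemma~\ref{l:atom}(iii), and one that satisfies the hypothesis of Lemma~\ref{l:atom}(ii).
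\end{lemma}
\begin{proof}
The map $w\mapsto P_0\ell_w$ is continuous on the compact set $\W$. So some $w\in\W^\infty$ has $M_w(0)>b$. For small $\ep$, this inequality persists for $(1-\ep)w+\ep\phi$, uniformly in $\phi\in\W^\infty$. Taking $P_0\phi'$ large gives a $w_1$ with $M_{w_1}(0)>b$ and $M_{w_1}'(0)>0$. This proves the first assertion.

Let $u^*$ maximise $M_{w_1}$; necessarily $u^*>0$. Put $w_2=\tau_{u^*}w_1$. Since $\eta_{w_2}\ge\eta_{w_1}(u^*+\cdot)$, we have $M_{w_2}(0)\ge M_{w_1}(u^*)>b$. Maximality gives $\Phi_{w_2}'(0)=\alpha$ and $\Phi_{w_2}(u)\le\alpha u$. Take $\ep<\lambda/\alpha$ small, and take $\phi$ from Lemma~\ref{l:phi} with $\lambda\delta\le\ep\min(1,\alpha/2)$. Then
\[
 w_3=(1-\ep)w_2-(\lambda-\ep\alpha)\phi
\]
lies in $\W^\infty$ and satisfies $M_{w_3}(0)>b$, $M_{w_3}'(0)=-\lambda$ and
\[
 M_{w_3}(u)-M_{w_3}(0)\le-\ep\alpha u+\lambda\delta u\le-\ep\alpha u/2 .\qedhere
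\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
Let $(\tilde w_k)\subset\W^\infty\setminus\{w_0\}$ be dense in $\W$. By Lemma~\ref{l:good}, choose $w_k$ with $M_{w_k}(0)>M^*_{\tilde w_k}$. For part (i) let it satisfy the hypothesis of Lemma~\ref{l:atom}(ii), and for part (ii) that of Lemma~\ref{l:atom}(iii). Put $\Pi_k=(\delta_{w_k}+\delta_{\tilde w_k})/2$.

Let $D_n$ be the total variation distance of the marginal posterior from $\NExp_{\Delta_n,\lambda}$ in part (i), and the posterior mass of $[-\ep_n,\ep_n]$ in part (ii). In both cases $D_n$ is a convex function of the posterior, with values in $[0,1]$. Write $D_{n,k}$ for its value under $\Pi_k$. Lemma~\ref{l:atom} gives $\EE D_{n,k}\to0$ for each $k$.

Choose $n_1<n_2<\cdots$ such that $\sum_{k\le K}\EE D_{n,k}\le1/K$ for $n\ge n_K$. This choice does not involve the weights. By (\ref{tail}), we can then choose $(c_k)$ so that the components $k>K$ have expected posterior weight at most $1/K$ for all $n\le n_{K+1}$. By convexity, $\EE D_n\le2/K$ for $n_K\le n\le n_{K+1}$. The prior charges every $\tilde w_k$, so it has full support.
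\end{proof}

\subsection{Proof of Theorem~\ref{t:all}}

There are $c>0$ and an infinite set $\mathcal N$ of integers with $\omega(1/n)\ge4cn^{-1/2}$ for $n\in\mathcal N$. For these $n$, the function $\phi_n(x)=cn^{-1/2}\sin(nx)$ has modulus $\omega/2$, by concavity.

Fix $w\in(1-\ep)\W^\infty$. Since $\omega(r)/r\to\infty$, the increments of $w$ over distances $r$ below some $r_0$ are at most $\omega(r)/2$. Over distances $r\ge r_0$, those of $\phi_n$ are at most $\ep\omega(r)$ for large $n$. Hence $w+\phi_n\in\W^\infty$ for large $n\in\mathcal N$.

Consider the posterior at sample size $n$ under the point mass at $w+\phi_n$. By (\ref{ulln}), the density of $U$ on $[0,2\pi]$ is proportional to
\[
 \exp\bigl(M_w'(0)v+c|\zeta_n|\sin(v+\vartheta_n)+o_{P_0}(1)\bigr),\qquad\zeta_n=n^{-1/2}\sum_je^{\mathrm inX_j},
\]
uniformly in $v$, for some phase $\vartheta_n$. By the Riemann--Lebesgue lemma, the variance of $\sin(nX)$ tends to $1/2$. The Berry--Esseen theorem then gives $P_0^n(|\zeta_n|>1/4)\ge2/3$ for large $n$, whatever the mean of $\zeta_n$.

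There is a $d>0$, depending only on $c$ and $\gamma$, such that every function
\[
 \exp\bigl(a_0+a_1v+a_2\sin(v+\vartheta)+e(v)\bigr),\qquad a_2\ge c/4,\quad|e|\le d,
\]
has $L^1[0,2\pi]$-distance at least $2d$ from $\gamma e^{-\gamma v}$. Otherwise a sequence of functions $a_0+a_1v+a_2\sin(v+\vartheta)$ would converge in measure to $\log\gamma-\gamma v$. On the span of $1,v,\sin v,\cos v$, convergence in measure implies convergence of coefficients, which would force $a_2\to0$. So for large $n\in\mathcal N$, the distance in (\ref{bvm}) under this point mass is at least $d$ with probability at least $1/2$.

We now build $\Pi_k=(\delta_{w_k}+\delta_{\tilde w_k})/2$ recursively, with $(\tilde w_k)$ as in the previous proof. Suppose that $c_1,\ldots,c_k$ and $w_1,\ldots,w_{k-1}\ne w_0$ have been chosen. Take $\ep>0$ and $w\in(1-\ep)\W^\infty$ such that $M_w(0)$ exceeds $M^*$ for each of $w_1,\ldots,w_{k-1},\tilde w_1,\ldots,\tilde w_k$. Adding $\phi_n$ changes the integrated likelihood of $w$ at sample size $n$ by a factor $e^{O(\sqrt n)}$. By Lemma~\ref{l:atom}(i), the posterior weight of $w+\phi_n$ among these finitely many atoms tends to one.

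We can therefore choose $n_k>n_{k-1}$ in $\mathcal N$ and $w_k=w+\phi_{n_k}\ne w_0$ such that, under the first $k$ components, the distance in (\ref{bvm}) at $n_k$ is at least $d/2$ with probability at least $1/3$. By (\ref{tail}), we restrict $\sum_{j>k}c_j$ so that under the whole prior it is at least $d/4$ with probability at least $1/4$. Then (\ref{bvm}) fails along $(n_k)$.\qed

\subsection{Proofs of Theorem~\ref{t:ex} and Corollary~\ref{c:false}}

\begin{proof}[Proof of Theorem~\ref{t:ex}]
All $\eta_k$ lie in $H_\omega$ with $\omega(t)=\sqrt{2t}$ and $\alpha=1$, and $\eta_k\to\eta_0$. Write $N=2^k$, $y_k=n/N$ and $\zeta_k=\sqrt n(\PP_n-P_0)e^{\mathrm iNX}$. Then $\EE|\zeta_k|^2\le1$ and $|P_0e^{\mathrm iNX}|\le1/N$. The normalising constant of $\eta_k$ is $1+1/(4N)+O(N^{-3/2})$. It follows that the posterior density of $U$ is proportional to
\[
 \pi_\Theta(X_{(1)}-v/n)\,e^{-v}\sum_ky_k\exp\Bigl(\sqrt{y_k}\,\mathrm{Im}\bigl(\zeta_ke^{\mathrm i(v-\Delta_n)/y_k}\bigr)-y_k\bigl(\tfrac14+O(2^{-k/2})\bigr)\Bigr),
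\]
with a remainder uniform in $v$ and $n$. By Lemma~\ref{l:cons} we may discard any fixed number of terms. We thus assume that the last bracket lies in $[1/5,1/3]$.

Let $j$ be the index with $y_j\in(1/2,1]$. Let $E_K$ be the event that $|\zeta_k|\le K|k-j|$ for all $k\ne j$; by Chebyshev's inequality it has probability at least $1-4/K^2$. On $E_K$, the terms $k\ne j$ sum to at most a constant $C_K$, uniformly in $v$ and $n$. The logarithm of term $j$ is $O_{P_0}(1)$, uniformly in $v$. So the posterior of $U$ is tight in probability. As $\Delta_n$ is tight, this proves contraction at rate $n^{-1}$.

For fixed $J$, the central limit theorem shows that $(\zeta_k)_{|k-j|\le J}$ converges to a vector of independent standard complex normal variables. The indices with $|k-j|>J$ violate $E_3$ with probability $O(1/J)$. Hence, for every $A$,
\[
 \liminf_nP_0^n\bigl(E_3\cap\{|\zeta_j|>A\}\bigr)\ge\tfrac12e^{-A^2}.
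\]
On this event, consider the set of $v\in[0,2\pi]$ where the sinusoid in term $j$ is non-positive. Its length is at least $\pi/2$, so its standard exponential probability is at least $e^{-2\pi}$. Its unnormalised posterior mass is bounded independently of $A$. On $\{X_{(1)}\le1\}$, the total mass is at least $ce^{cA}$ for an absolute constant $c>0$. For large fixed $A$, the distance in (\ref{bvm}) is therefore at least $e^{-2\pi}/2$ with probability bounded away from zero, for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:false}]
We list the hypotheses of \cite[Theorem~3.1]{KK} and check them in turn. In both examples $\omega(t)=O(\sqrt t)$. Fix $M>0$ and put $\ep_n=\sup_{r\le2M/n}\varpi(r)/\sqrt r=O(1)$.

\emph{Stochastic LAE, domination and contiguity.} Under $P_{0,\eta_w}$, the likelihood ratio for $\tht=h/n$ is $e^{\Xi_n(h)}\1\{h\le\Delta_n\}$, where
\[
 \Xi_n(h)=\sum_i\bigl(\ell_w(X_i-h/n)-\ell_w(X_i)\bigr).
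\]
The expansion $\delta=e^\delta-1+O(\delta^2)$ shows that $\Xi_n(h)$ has mean $h\eta_w(0)+O(\ep_n^2)+o(1)$, uniformly in $|h|\le M$ and $w$. By Hoeffding's inequality, its centred increments have sub-Gaussian norm $O(\ep_n|h-h'|^{1/2})$. Chaining \cite[Corollary~2.2.5]{VW} bounds the sub-Gaussian norm of the supremum of the absolute centred process over $[-M,M]$ by $O(\ep_n)$.

Thus the supremum of the likelihood ratio over $|h|\le M$ has bounded second moment, uniformly in $w$. This gives the domination condition (iii) of \cite{KK}, which asks for a bounded first moment at random $h$. By the Cauchy--Schwarz inequality it also gives their one-sided contiguity condition (iv), which asks that the integral of the likelihood ratio over events of vanishing probability tend to zero.

If $\omega(t)=o(\sqrt t)$, then $\ep_n\to0$, so $\Xi_n(h)-h\eta_w(0)\to0$ in probability, uniformly in $|h|\le M$. Also $\Delta_n$ is asymptotically exponential with rate $\eta_w(0)>0$. This is stochastic LAE. It holds for each density in Theorem~\ref{t:ex} too, since each lies in a class with a bounded Lipschitz modulus. The integrated likelihood is continuous on $(-\infty,\Delta_n]$ by bounded convergence.

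\emph{Hellinger distances.} Uniformly in $\eta$, the squared Hellinger distance between $P_{t,\eta}$ and $P_{0,\eta}$ is $O(|t|+\varpi(|t|)^2)=O(|t|)$. For $|t|\le M/n$ the distance is therefore $o(\rho_n)$ whenever $n\rho_n^2\to\infty$, which gives condition (v).

\emph{Marginal rate.} Condition (vi) is contraction at rate $n^{-1}$. It follows from Theorem~\ref{t:neg}(i) and Theorem~\ref{t:ex} respectively.

\emph{Prior mass and entropy.} Let
\[
 F_\eta(x)=\sup_{|h|\le M}\1\{x\ge h/n\}\log\frac{\eta_0(x)}{\eta(x-h/n)},\qquad
 K_n(\rho,M)=\{\eta:P_0F_\eta\le\rho^2,\ P_0F_\eta^2\le\rho^2\}.
\]
Define $K(\rho)$ in the same way, with $\log(\eta_0/\eta)$ in place of $F_\eta$. Conditions (i) and (ii) ask that $-\log\Pi_H(K_n(\rho_n,M))=O(n\rho_n^2)$, and that the Hellinger $\rho_n$-covering number of the nuisance space be at most $e^{n\rho_n^2}$.

The difference $F_\eta-\log(\eta_0/\eta)$ is $O(n^{-1/2})$ for $x\ge M/n$ and bounded on $[0,M/n)$. So its $L^2(P_0)$-norm is $O(n^{-1/2})$, uniformly in $\eta$. Hence $K(\rho)\subset K_n(2\rho,M)$ for $n^{-1/5}\le\rho$ and large $n$. By (\ref{env}), $K(\rho)$ is a neighbourhood of $\eta_0$. Since $H_\omega$ is compact, both conditions hold for a prior of full support if $\rho_n\downarrow0$ slowly enough. We have also verified the hypotheses that take their place in \cite[Corollary~3.1]{KK}: finite covering numbers, $\Pi_H(K(\rho))>0$ and the inclusion just proved.

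In Theorem~\ref{t:ex}, the Hellinger distance from $\eta_k$ to $\eta_0$ is $O(2^{-k/2})$, so the covering number is $O(\log(1/\rho))$. The density with $n^2\le2^k<2n^2$ has prior mass at least $1/(2n^2)$ and satisfies $\sup|F_{\eta_k}|=O(1/n)$. Both conditions therefore hold with $\rho_n^2=n^{-1}\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:scale}}\label{s:scale}

The variables $-\log X_i$ follow a shift model with endpoint $-\log\tht$ and nuisance density $e^{-y}\eta(e^{-y})$. This density has the form $\eta_w$ with $\alpha=1$ and $w(y)=\log\eta(e^{-y})-\log\eta(1)$. The function $w$ has the concave modulus $\omega(\min(t,1))$, and is Lipschitz if $\log\eta$ is. The transformation preserves Hellinger distances and thickness. By Theorem~\ref{t:pos}, the posterior of $U=n\log(\tht/X_{(n)})$ converges in total variation to the exponential distribution with rate $\eta_0(1)$.

Finally, $n(\tht-X_{(n)})=nX_{(n)}(e^{U/n}-1)$ and $X_{(n)}\to\tht_0$ almost surely. By Scheff\'e's lemma, the image of that exponential distribution under this map converges in total variation to the exponential distribution with rate $\eta_0(1)/\tht_0$.\qed

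\end{document}
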